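# On the hardness of detecting posterior collapse after correcting for invariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational posteriors of over-parametrised models tend to collapse to the prior. Kurle et al. (2022) linked this to invariances of the likelihood, and showed that correcting for them recovers the true posterior of a linear model with identical inputs. We prove two limits on extending this remedy. For translation invariance, arbitrarily small changes to those inputs can leave the corrected optimum almost exact, or can make its variance collapse. Telling these cases apart is NP-hard, although the posterior and the corrected objective both have closed forms. For node permutations in a network with two hidden layers of width $K$, collapse cannot be recognised even when the variational parameters are given. Under the learning with errors assumption, no efficient algorithm separates invariance-abiding posteriors at KL divergence $o(1)$ from the prior from those at divergence $K^{1-\varepsilon}$. The exponent is optimal, since ignoring the invariance costs at most $2K\ln K$. The proof rests on an unconditional threshold theorem for collapse.

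## 1 Introduction

In wide Bayesian neural networks (BNNs) with odd Lipschitz activations, the optimal mean-field approximation reverts to the prior [4]. Kurle et al. [10] proposed an explanation for such collapse. The likelihood is unchanged by many transformations of the weights, and a mean-field Gaussian cannot spread over all equivalent values. Averaging the approximate likelihood over these transformations gives an *invariance-abiding* posterior. The resulting gain in the evidence lower bound (ELBO) is the *invariance gap*. For linear regression with identical inputs, they showed that the corrected ELBO is maximised by the true posterior. They left efficient corrections for translations and permutations in more general models to future work.

This work asks whether such a correction can come with a basic guarantee: that one can tell whether the corrected posterior has collapsed. We answer negatively for both invariances.

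In Sec. 3 we keep the linear model of [10] and perturb its inputs slightly. The corrected ELBO remains easy to evaluate. We show that it is NP-hard to decide whether maximising it removes almost all of the mean-field error or almost none.

In Sec. 4 we turn to node permutations. Only variational parameters with a small corrected KL term can compete with the prior in the ELBO. An approximation of the gap therefore needs to be accurate only near the prior, and one might expect that region to be easy. We show that it is not. Under a standard lattice assumption, every efficiently computable upper bound on the corrected KL term charges $K^{1-\varepsilon}$ to some posteriors whose true KL term tends to zero. The main step turns a constant difference in the gap of a small network into the difference between collapse and a nearly linear KL term in a larger one.

Sec. 2 recalls the definitions. The longer proofs are in the appendices.

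## 2 Background

### 2.1 Invariance-abiding variational approximation

**Likelihood and posterior approximations.** The prior is $p=\mathcal N(\mathbf 0,\mathbf I)$ throughout. Following [10], let $g_0(\mathbf w)=\mathcal N(\mathbf w;\mathbf m,\mathrm{Diag}(\boldsymbol\lambda))$ approximate the likelihood. Let $g_{\rm mix}$ be its uniform average over a group of transformations that preserve the true likelihood. The *mean-field* and *invariance-abiding* posteriors are
$$q_0\propto p\,g_0,\qquad q_{\rm mix}\propto p\,g_{\rm mix}.$$
For a dataset $\mathcal D$ and $\mathrm{ELL}(q)=\mathbb E_q\ln p(\mathcal D\mid\mathbf w)$, the objective is
$$\mathcal L(q)=\mathrm{ELL}(q)-\mathrm{KL}[q\,\|\,p]=\ln p(\mathcal D)-\mathrm{KL}[q\,\|\,p(\cdot\mid\mathcal D)].$$
We call $\mathcal L(q_{\rm mix})$ the corrected ELBO.

**Data-related bound.** If $\mathcal L(q)\ge\mathcal L(p)$, then $\mathrm{KL}[q\|p]\le\sup_{q'}\mathrm{ELL}(q')-\mathrm{ELL}(p)$. For Gaussian regression with a fixed dataset and the usual scaling of the weights, the right side is bounded independently of the width [4, 10].

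### 2.2 Hard problems

**Partition.** Given positive integers $a_1,\dots,a_s$, it is NP-complete to decide whether $\sum_i\pm a_i=0$ for some choice of signs [8].

**Learning with errors (LWE).** Let $Q$ be the smallest prime above $d^3$, and set $m=\lceil d^{3/2}\rceil$ and $\alpha=d^{-2}$. Draw $\mathbf A_0\in\mathbb Z_Q^{m\times d}$ and $\mathbf s_0\in\mathbb Z_Q^d$ uniformly. Obtain the entries of $\mathbf e$ by rounding independent centred Gaussians of standard deviation $\alpha Q/\sqrt{2\pi}$.

The *LWE assumption* states that no randomised polynomial-time algorithm distinguishes $[\mathbf A_0\mid\mathbf A_0\mathbf s_0+\mathbf e]$ from a uniform matrix in $\mathbb Z_Q^{m\times(d+1)}$ with advantage $1/4$ for all large $d$. Regev [15, Thm. 1.1 and Sec. 4] showed that such a distinguisher would give an efficient quantum algorithm for the worst-case lattice problems GapSVP and SIVP, with approximation factor $\tilde O(d/\alpha)$.

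## 3 Translation invariance in linear models

**Likelihood model.** We observe $y^{(n)}=K^{-1/2}\mathbf w^{\rm T}\mathbf x^{(n)}+\epsilon_n$ for $n=1,\dots,N$, with $\mathbf w\in\mathbb R^K$ and Gaussian noise of variance $\sigma_y^2$. After rescaling $\mathbf w$, the model of [10, Sec. 4] is the case $\mathbf x^{(n)}=\mathbf 1$. We write $h=N/\sigma_y^2$.

**Invariance-abiding posterior.** Let the columns of $\mathbf B$ be a basis of the span $U$ of the inputs. The likelihood is invariant under translations in $U^\perp$. Integrating $g_0$ over them leaves, up to a constant, the density of $\mathbf B^{\rm T}\mathbf w$ under $g_0$. Hence
$$q_{\rm mix}=\mathcal N\big((\mathbf I+\boldsymbol\Pi)^{-1}\boldsymbol\Pi\mathbf m,\ (\mathbf I+\boldsymbol\Pi)^{-1}\big),\qquad \boldsymbol\Pi=\mathbf B\big(\mathbf B^{\rm T}\mathrm{Diag}(\boldsymbol\lambda)\mathbf B\big)^{-1}\mathbf B^{\rm T}.\tag{1}$$
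For $\mathbf B=\mathbf 1$ this is the formula of [10].

**Optimal parametrisations.** Let $\Delta_0$ and $\Delta_{\rm mix}$ be the infima over $(\mathbf m,\boldsymbol\lambda)$ of $\mathrm{KL}[q\|p(\cdot\mid\mathcal D)]$, for $q=q_0$ and $q=q_{\rm mix}$ respectively. For identical inputs, $\Delta_{\rm mix}=0$. As $K$ grows, $\Delta_0$ tends to
$$\Delta_*=\tfrac12\big(h-\ln(1+h)\big),$$
which is the error of keeping the prior covariance.

**Theorem 1.** *Fix rational $h>0$ and $\varepsilon\in(0,1)$. Consider datasets with $N\le\varepsilon K$, $\sigma_y^2=N/h$, $y^{(n)}=1$, $\|\mathbf x^{(n)}-\mathbf 1\|_\infty\le\varepsilon$ and $|\Delta_0-\Delta_*|\le\varepsilon$. It is NP-hard to distinguish the following cases.*

- *Almost exact: $\Delta_{\rm mix}\le\varepsilon$.*
- *Collapsed: $\Delta_{\rm mix}\ge\Delta_0-\varepsilon$. Moreover, under every $q_{\rm mix}$ whose ELBO is within $1$ of optimal, the prediction $K^{-1/2}\mathbf w^{\rm T}\mathbf 1$ has variance at least $1-\varepsilon$.*

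The prior variance of this prediction is $1$, and its posterior variance is close to $1/(1+h)$. The collapse concerns the variance, since both families can match the posterior mean. Because $h$ is arbitrary, the optimal corrected ELBO is NP-hard to approximate within any additive constant. The construction also shows, without any complexity assumption, that the exactness result of [10] does not survive small perturbations.

**Source of the hardness.** Every $\boldsymbol\Pi$ in (1) is a nonnegative combination of matrices $\mathbf c\mathbf c^{\rm T}$, where the vectors $\mathbf c\in U$ have minimal support. In App. A we build $U$ from an instance of Partition. A solution gives such a vector almost parallel to $\mathbf 1$. Without a solution, all such vectors are almost orthogonal to $\mathbf 1$.

## 4 Permutation invariance in Bayesian neural networks

**Network model.** Consider a network with fixed input dimension and two hidden layers of width $K$. Let $q_0$ agree with the prior, except that the weight matrix between the hidden layers has mean $\mathbf M\in\mathbb R^{K\times K}$. A pair of node permutations $g=(\pi,\sigma)$ acts by $(g\mathbf M)_{ij}=M_{\pi(i)\sigma(j)}$. The other weights cancel from all divergences, and
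$$q_{\rm mix}=\mathbb E_g\,\mathcal N(g\mathbf M,\mathbf I)$$
for uniform $g$. For a square matrix of any size, write
$$\mathrm{Reg}(\mathbf M)=\mathrm{KL}[q_{\rm mix}\|p],\qquad \mathrm{Gap}(\mathbf M)=\mathrm{KL}[q_0\|q_{\rm mix}].$$
The function $\ln(q_{\rm mix}/p)$ is permutation invariant, so it has the same mean under $q_0$ and $q_{\rm mix}$. With $\|\cdot\|$ denoting the Frobenius norm, this gives the gap identity of [10]:
$$\mathrm{Reg}(\mathbf M)+\mathrm{Gap}(\mathbf M)=\tfrac12\|\mathbf M\|^2.\tag{2}$$

### 4.1 Hardness of detecting collapse

**Theorem 2.** *Assume LWE and fix $\varepsilon\in(0,1)$. No randomised polynomial-time algorithm, given a rational matrix $\mathbf M$, distinguishes*
$$\mathrm{Reg}(\mathbf M)\le K^{-\varepsilon/8}\qquad\text{from}\qquad\mathrm{Reg}(\mathbf M)\ge K^{1-\varepsilon}$$
*with success probability $2/3$.*

**Implication for approximate corrections.** Suppose that $\widehat{\mathrm{Reg}}\ge\mathrm{Reg}$ is computable in polynomial time, so that $\mathrm{ELL}-\widehat{\mathrm{Reg}}$ is a lower bound on the corrected ELBO. Then for infinitely many $K$ there is an $\mathbf M$ with
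$$\mathrm{Reg}(\mathbf M)\le K^{-\varepsilon/8}\qquad\text{and}\qquad\widehat{\mathrm{Reg}}(\mathbf M)\ge K^{1-\varepsilon}.$$
Otherwise, thresholding $\widehat{\mathrm{Reg}}$ would contradict Theorem 2. Likewise, one cannot efficiently approximate $\mathrm{Reg}$ within a factor $K^{1-\varepsilon}$ from above, or test whether $q_{\rm mix}$ obeys the data-related bound.

**Optimality.** The gap lies in $[0,2\ln K!]$ [10]. The uncorrected term $\frac12\|\mathbf M\|^2$ therefore separates $\mathrm{Reg}\le1$ from $\mathrm{Reg}>1+2K\ln K$. So the exponent $1$ is optimal, and it is attained by ignoring the invariance.

**Finite likelihood variances.** Unit posterior variances correspond to the limit $\boldsymbol\lambda\to\infty$. To obtain finite $\boldsymbol\lambda$, multiply all weights under $q_0$ by $1-K^{-10}$. This preserves the gap. For our matrices it changes $\mathrm{KL}[q_0\|p]$ by $o(1/K)$.

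### 4.2 A threshold for collapse

**Construction.** Start from a matrix $\mathbf S\in\mathbb R^{n\times n}$ and a number $\theta$. Split the first $R=Tn$ indices into $T$ consecutive *groups* of size $n$, and call these indices *active*. The matrix $\mathbf M$ vanishes outside the active rows and columns. Its $n\times n$ blocks are
$$\mathbf M^{(t,t)}=\mathbf S,\qquad \mathbf M^{(t,t')}=\rho\,\xi_{tt'}\mathbf 1\mathbf 1^{\rm T}\quad(t\ne t'),\tag{3}$$
with independent uniform signs $\xi_{tt'}$. We choose a rational $\rho>0$ such that
$$\Big|\tfrac12\|\mathbf M\|^2-\Lambda-T\theta\Big|\le1,\qquad\Lambda=2\ln\frac{K!}{(K-R)!\,(n!)^T}.\tag{4}$$

**Theorem 3.** *Fix $\varepsilon\in(0,\frac12]$, $\delta>0$ and $C_0\ge1$. There is an integer $c$ for which the following holds for all large $n$. Put $K=n^c$, $T=\lfloor K^{1-\varepsilon}\rfloor$ and $\kappa=C_0\ln n$. Suppose that every column of $\mathbf S$ has squared norm at most $\kappa$, and that $0\le\theta\le n\kappa$. Then (4) has a solution, and:*

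1. *For every choice of signs, $\mathrm{Reg}(\mathbf M)\ge T(\theta-\mathrm{Gap}(\mathbf S))-1$.*
2. *If $\mathrm{Gap}(\mathbf S)\ge\theta+\delta$, then $\mathbb E_{\boldsymbol\xi}\mathrm{Reg}(\mathbf M)\le2K^{-\varepsilon/2}$.*

Here $\Lambda$ is the information needed to locate the groups after a random permutation. Locating the nodes within the groups accounts for a further $T\,\mathrm{Gap}(\mathbf S)$. Part 2 says that when $\frac12\|\mathbf M\|^2$ is slightly below this total, the entire matrix is hidden, including the large entries of $\mathbf S$. The margin $\delta T$ is only a $K^{-\Omega(1)}$ fraction of the total. The proof is in App. B.

### 4.3 Reduction from learning with errors

**Proposition 4.** *There are a constant $C_0$ and a polynomial-time map from $\mathbf A\in\mathbb Z_Q^{m\times(d+1)}$ to a pair $(\mathbf S,\theta)$ that satisfies the hypotheses of Theorem 3, with $n\ge d$. With probability $1-o(1)$, we have $\mathrm{Gap}(\mathbf S)\ge\theta+\frac18$ if $\mathbf A$ is uniform, and $\mathrm{Gap}(\mathbf S)\le\theta-\frac14$ if $\mathbf A$ is an LWE matrix.*

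The proof is in App. C.

*Proof of Theorem 2.* We may assume that $\varepsilon$ is rational, by using a slightly smaller rational value in the construction. Apply Proposition 4, and then Theorem 3 with $\varepsilon/2$ and $\delta=1/8$. This produces $\mathbf M$ in polynomial time.

If $\mathbf A$ is uniform, Markov's inequality gives $\mathrm{Reg}(\mathbf M)\le K^{-\varepsilon/8}$ with probability $1-o(1)$. If $\mathbf A$ is an LWE matrix, then $\mathrm{Reg}(\mathbf M)\ge T/4-1\ge K^{1-\varepsilon}$ with probability $1-o(1)$. An algorithm for the two cases would therefore have advantage $\frac13-o(1)$ against LWE. ∎

## 5 Related work

Coker et al. [4] proved collapse for wide mean-field BNNs, and Odgers et al. [14] study the overestimated predictive variance of mean-field linear regression. Both concern the uncorrected objective. Building on [10], Gelberg et al. [5] write the permutation gap as a mutual information and train with a Monte Carlo lower bound on it. General limits on estimating mutual information from samples are known [12]. Theorem 2 applies to algorithms that read the variational parameters, and it holds when the posterior is close to the prior.

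For a single permuted index, Han and Niles-Weed [7] and Liang and Han [11] bound the divergence between a permutation mixture and its i.i.d. counterpart through the spectrum of an overlap matrix. Under LWE, Theorem 2 rules out efficiently computable bounds that recognise every collapsed mixture when both rows and columns are permuted.

The closest precursor of Theorem 3 is the detection threshold for correlated Gaussian matrices of Wu, Xu and Yu [18]. We adopt their idea of truncating a second moment on the nodes that a permutation fixes. Their theorem locates the threshold up to a factor $1+o(1)$, as do the results of Mossel et al. [13] for dense planted graphs. Our reduction needs polynomially finer precision, in the presence of an arbitrary repeated block.

Repeating a source and then hashing it is how Goldreich, Sahai and Vadhan [6] reduce entropy estimation to testing uniformity. In (3), random weights take the role of the hash function. The analogous question of when Gaussian noise smooths a lattice is studied in [3]. Encoding linear equations by graph automorphisms, as in App. C, goes back to [2, 16].

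The decomposition behind Theorem 1 is a form of the classical determinantal formula for weighted least squares [1]. Khachiyan [9] and Tunçel [17] proved NP-hardness for related extremal determinants and condition numbers. We know of no earlier hardness result for maximising the translation-corrected ELBO.

## 6 Conclusion

The invariance correction of [10] cannot be extended with general efficient guarantees, under standard hardness assumptions. For translations, it is NP-hard to tell whether the corrected optimum is almost exact or has collapsed. For permutations, it is hard to tell whether a given posterior has collapsed, even when the alternative is a nearly linear KL term.

Both results use constructed instances, and corrections may still help on typical data. Theorem 1 uses inputs with polynomially many bits and corrects only for exact invariances. Theorem 2 concerns permutations alone, and does not show that an optimiser must visit the hard parameters. Whether these obstacles persist for approximate invariances, or for the parameters reached in training, remains open.

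## A Translation invariance in linear models

This appendix proves Theorem 1. Call a nonzero $\mathbf c\in U$ *elementary* if every vector of $U$ that vanishes wherever $\mathbf c$ does is a multiple of $\mathbf c$.

**Lemma 1.** *Every $\boldsymbol\Pi$ in (1) is a nonnegative combination of matrices $\mathbf c\mathbf c^{\rm T}$ with $\mathbf c$ elementary.*

*Proof.* Let $\mathbf G=\mathbf B^{\rm T}\mathrm{Diag}(\boldsymbol\lambda)\mathbf B$. For a set $I$ of $\dim U-1$ rows, define $\mathbf n_I$ so that $\mathbf n_I^{\rm T}\mathbf u$ is the determinant of $\mathbf B_I$ with the row $\mathbf u^{\rm T}$ appended. By Cauchy–Binet,
$$\det(\mathbf G)\,\mathbf u^{\rm T}\mathbf G^{-1}\mathbf u=\det(\mathbf G+\mathbf u\mathbf u^{\rm T})-\det\mathbf G=\sum_I\Big(\prod_{k\in I}\lambda_k\Big)(\mathbf n_I^{\rm T}\mathbf u)^2.$$
If $\mathbf n_I\ne\mathbf 0$, it spans the kernel of $\mathbf B_I$, so $\mathbf B\mathbf n_I$ is elementary. ∎

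### A.1 The objective

Let $\mathbf v=\mathbf 1/\sqrt K$. The posterior precision is $\mathbf I+\mathbf H$, where $\mathbf H=\frac h{NK}\sum_n\mathbf x^{(n)}\mathbf x^{(n)\rm T}$. The mean-field posterior also has the form (1), with $\boldsymbol\Pi=\mathrm{Diag}(\boldsymbol\lambda)^{-1}$. In both families, $\mathbf m$ can be chosen to match the posterior mean, which lies in $U$. The remaining KL divergence is
$$F_{\mathbf H}(\boldsymbol\Pi)=\tfrac12\Big[\mathrm{tr}\,\varphi(\boldsymbol\Pi)+\mathrm{tr}\big(\mathbf H(\mathbf I+\boldsymbol\Pi)^{-1}\big)-\ln\det(\mathbf I+\mathbf H)\Big],$$
where $\varphi(x)=\ln(1+x)-x/(1+x)$.

Our inputs will satisfy $\|\mathbf x^{(n)}-\mathbf 1\|_\infty\le\varepsilon_0:=\varepsilon/(12+12h)$. Then $\mathbf H$ is within $3h\varepsilon_0\le\varepsilon/4$ of $h\mathbf v\mathbf v^{\rm T}$ in nuclear norm. Both terms containing $\mathbf H$ are $1$-Lipschitz in this norm. Hence, uniformly in $\boldsymbol\Pi$, the function $F_{\mathbf H}$ is within $\varepsilon/4$ of
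$$F(\boldsymbol\Pi)=\Delta_*+\tfrac12\big[\mathrm{tr}\,\varphi(\boldsymbol\Pi)-hr\big],\qquad r=1-\mathbf v^{\rm T}(\mathbf I+\boldsymbol\Pi)^{-1}\mathbf v.\tag{5}$$
The predictive variance in Theorem 1 is $1-r$.

Put $\varepsilon_1=\varepsilon/(2+2h)$. Since $\varphi$ increases to infinity, we can fix $\gamma>0$ with $\varphi(\varepsilon_1/\gamma)\ge h+4$.

**Lemma 2.** *Suppose that $\mathbf v^{\rm T}\boldsymbol\Pi\mathbf v\le\gamma\|\boldsymbol\Pi\|$ throughout one of the two families. Then its infimum of $F_{\mathbf H}$ lies in $[\Delta_*-\varepsilon/2,\Delta_*+\varepsilon/4]$. Every member within $1$ of that infimum has $r<\varepsilon_1$.*

*Proof.* The ratio $\varphi(x)/x^2=\int_0^1t(1+xt)^{-2}\,dt$ is decreasing, so $\mathrm{tr}\,\varphi(\boldsymbol\Pi)\ge\varphi(\|\boldsymbol\Pi\|)$. Also $r\le\min(1,\mathbf v^{\rm T}\boldsymbol\Pi\mathbf v)$.

If $r\ge\varepsilon_1$, then $\|\boldsymbol\Pi\|\ge\varepsilon_1/\gamma$, and (5) gives $F\ge\Delta_*+2$. If $r<\varepsilon_1$, it gives $F\ge\Delta_*-\varepsilon/4$. Finally, $F\to\Delta_*$ as $\boldsymbol\lambda\to\infty$. Both claims now follow from $|F_{\mathbf H}-F|\le\varepsilon/4$. ∎

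For diagonal $\boldsymbol\Pi$ we have $\mathbf v^{\rm T}\boldsymbol\Pi\mathbf v\le\|\boldsymbol\Pi\|/\sqrt K$. So the lemma applies to $\Delta_0$ whenever $K\ge\gamma^{-2}$.

### A.2 The reduction

Given $a_1,\dots,a_s$, put $\bar a=\sum_ia_i$, $C=4\bar a+4$ and $J=\lceil(16/\gamma)^2\rceil$. The space $U$ has free parameters $t_0$ and $t_{ji}$, for $j\le J$ and $i\le s$. Its coordinates form $J$ blocks. Block $j$ consists of:

- the $2s$ *light* coordinates $t_0+t_{ji}$ and $t_0-t_{ji}$;
- $P$ *heavy* coordinates, all equal to $z_j=t_0+C^j\sum_ia_it_{ji}$.

Thus $K=J(P+2s)\ge\gamma^{-2}$. Choose $P=O(s)$ so that the fraction $\nu=2s/(P+2s)$ of light coordinates is at most $\min(\gamma/4,\varepsilon/(1+h))$.

Setting $t_0=1$ and all $t_{ji}=0$ gives the vector $\mathbf 1$. Let $\mathbf b_{ji}$ be the vector obtained from $t_{ji}$ alone, scaled to have $\|\mathbf b_{ji}\|_\infty=1$. The inputs are $\mathbf 1$ and the vectors $\mathbf 1+\varepsilon_0\mathbf b_{ji}$. They span $U$, they are computable in polynomial time, and $N=Js+1\le\nu K\le\varepsilon K$.

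**A partition exists.** Set $t_0=1$, and let $t_{ji}$ be the signs of a solution in every block. The resulting $\mathbf c$ has heavy coordinates $1$ and light pairs $\{0,2\}$. It is elementary, and $(\mathbf v^{\rm T}\mathbf c)^2/\|\mathbf c\|^2=1/(1+\nu)$.

Put $\lambda_k=1/h$ on the support of $\mathbf c$, and let the other $\lambda_k$ tend to infinity. In the identity
$$\mathbf u^{\rm T}\boldsymbol\Pi\mathbf u=\max_{\mathbf b\in U}\big(2\mathbf u^{\rm T}\mathbf b-\mathbf b^{\rm T}\mathrm{Diag}(\boldsymbol\lambda)\mathbf b\big),$$
this restricts $\mathbf b$ to multiples of $\mathbf c$ in the limit. So $\boldsymbol\Pi\to h\mathbf c\mathbf c^{\rm T}/\|\mathbf c\|^2$. By (5),
$$F\to\frac{h^2\nu}{2(1+h)(1+\nu)}\le\frac\varepsilon2,$$
and hence $\Delta_{\rm mix}\le\varepsilon$.

**No partition exists.** We claim that every elementary $\mathbf c$ satisfies $\|\mathbf z\|_1\le2\|\mathbf z\|$.

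If $t_0=0$, the restriction of $\mathbf c$ to any one block lies in $U$. So $\mathbf c$ is supported on one block, and the claim holds.

Otherwise scale to $t_0=1$. If $z_j\ne0$, then every $t_{ji}$ equals $\pm1$, because any other value could be varied without disturbing a zero of $\mathbf c$. The sum $\sum_ia_it_{ji}$ is then a nonzero integer, so
$$C^j-1\le|z_j|\le C^j\bar a+1.$$
Successive nonzero values $|z_j|$ therefore at least double, which proves the claim.

Let the subscript $H$ denote restriction to the heavy coordinates. The claim gives $(\mathbf v_H^{\rm T}\mathbf c_H)^2\le4\|\mathbf c_H\|^2/J$. Since $\boldsymbol\Pi_{HH}$ has rank at most $J$, Lemma 1 yields
$$\mathbf v_H^{\rm T}\boldsymbol\Pi_{HH}\mathbf v_H\le\frac4J\,\mathrm{tr}\,\boldsymbol\Pi_{HH}\le\frac4{\sqrt J}\|\boldsymbol\Pi\|.$$
The light part of $\mathbf v$ has squared norm $\nu$. Therefore
$$\mathbf v^{\rm T}\boldsymbol\Pi\mathbf v\le\big(8/\sqrt J+2\nu\big)\|\boldsymbol\Pi\|\le\gamma\|\boldsymbol\Pi\|.$$
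Lemma 2 now applies to both families and gives the collapsed case. ∎

## B The threshold for collapse

This appendix proves Theorem 3. All estimates are for sufficiently large $n$, uniformly in $\mathbf S$ and $\theta$.

### B.1 Parameters and the lower bound

Put $\ell=\ln K$, $\eta=\varepsilon/20$ and $\omega=\eta^2/100$. Choose $c$ so that $4n^2e^{2\kappa+1}\le K^\omega$. Then
$$\kappa\le\omega\ell,\qquad R\le K^{1-\varepsilon+\omega}\le K/2,\qquad RK^{-\omega}+n^2\ell^2=o(T).$$
We have $2R(\ell-\ln(2n))\le\Lambda\le2R\ell$ and $\|\mathbf M\|^2=T\|\mathbf S\|^2+\rho^2R(R-n)$. So (4) is solvable, and it forces $|\rho^2(R-n)/2-2\ell|\le\omega\ell$. In particular,
$$(4-2\omega)\ell\le\rho^2R\le5\ell,\qquad\|\mathbf M\|^2\le6R\ell.\tag{6}$$

Write $\mathbf M=\mathbf D+\bar{\mathbf S}$, where $\bar{\mathbf S}$ consists of the diagonal blocks. Let $\mathcal Y$ be the subgroup of pairs $(\pi,\sigma)$ that map each group to itself. It has index $e^\Lambda$ and fixes $\mathbf D$. Draw $y_0\in\mathcal Y$ uniformly, let $\mathbf Z$ be standard Gaussian, and set
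$$\mathbf M'=y_0\mathbf M=\mathbf D+\bar{\mathbf S}',\qquad\mathbf X=\mathbf M'+\mathbf Z.$$
Define the likelihood ratios
$$L_g=\exp\big(\langle g\mathbf M,\mathbf X\rangle-\tfrac12\|\mathbf M\|^2\big),\qquad L=\mathbb E_gL_g,\qquad V=\mathbb E_{y\in\mathcal Y}L_y.$$
By invariance, $\mathrm{Reg}(\mathbf M)=\mathbb E_{\mathbf Z}\ln L$. The mixture over $\mathcal Y$ factorises across blocks, so (2) gives
$$\mathbb E_{\mathbf Z}\ln V=\tfrac12\|\mathbf D\|^2+T\,\mathrm{Reg}(\mathbf S)=\tfrac12\|\mathbf M\|^2-T\,\mathrm{Gap}(\mathbf S).\tag{7}$$
Since $L\ge e^{-\Lambda}V$, part 1 follows from (4). From now on, assume $\mathrm{Gap}(\mathbf S)\ge\theta+\delta$.

### B.2 Overlaps

For $g=(\pi,\sigma)$, let $A$ be the set of active rows that $\pi$ keeps in their own group. Define $B$ likewise for the columns. We call $(A,B)$ the *class* of $g$, and put
$$a=|A|,\qquad b=|B|,\qquad k=2R-a-b.$$
The labels "in" and "out" restrict a sum to $A\times B$ and to its complement.

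Let $b_*$ count the active $j$ for which $\sigma(j)$ is active. For active $j$, let $N_j$ be the union of the groups that meet the image under $\pi$ of the group of $j$. Then $|N_j|\le n^2$. Let $u$ count the active $j$ with $\sigma(j)\in N_j$. Put $\zeta=70n^2\ell^2/R$, which is at most $1$.

**Lemma 3.** *Let $\mathbf C$ have nonnegative entries, zero diagonal and operator norm at most $\frac14$. For independent uniform signs $\boldsymbol\xi$ and any vector $\mathbf h$,*
$$\mathbb E\exp(\boldsymbol\xi^{\rm T}\mathbf C\boldsymbol\xi+\mathbf h^{\rm T}\boldsymbol\xi)\le\exp(2\|\mathbf C\|^2+\|\mathbf h\|^2).$$

*Proof.* We may symmetrise $\mathbf C$. Each monomial in $\boldsymbol\xi$ has a nonnegative mean, no larger than the corresponding Gaussian moment. Expanding the exponential, we may therefore replace $\mathbf h$ by $|\mathbf h|$ and $\boldsymbol\xi$ by a standard Gaussian vector. The logarithm of the expectation becomes
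$$-\tfrac12\ln\det(\mathbf I-2\mathbf C)+\tfrac12|\mathbf h|^{\rm T}(\mathbf I-2\mathbf C)^{-1}|\mathbf h|.$$
Now use $\mathrm{tr}\,\mathbf C=0$ and $-\frac12\ln(1-2x)\le x+2x^2$ for $|x|\le\frac14$. ∎

**Lemma 4.** *For every $g$ and $y_0$,*
$$\langle g\mathbf M,\mathbf M'\rangle_{\rm in}\le\rho^2ab+\kappa u,\qquad\mathbb E_{\boldsymbol\xi}\,e^{\langle g\mathbf M,\mathbf M'\rangle_{\rm out}}\le e^{\kappa\min(u,k)+\zeta b_*}.$$

*Proof.* A term $\bar S_{\pi(i)\sigma(j)}\bar S'_{ij}$ can be nonzero only if $i,j$ share a group $t$ and $\pi(i),\sigma(j)$ share a group $t'$. In that case $\sigma(j)\in N_j$. If $t=t'$, then $(i,j)\in A\times B$, and otherwise $j\notin B$. By Cauchy–Schwarz, each column contributes at most $\kappa$. These terms thus contribute at most $\kappa u$ inside and $\kappa\min(u,k)$ outside.

On $A\times B$ we have $g\mathbf D=\mathbf D$, and there are no mixed terms. This proves the first bound.

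Outside $A\times B$, each product of two entries of $\mathbf D$ involves two different signs. These products sum to $\boldsymbol\xi^{\rm T}\mathbf C\boldsymbol\xi$. Here $C_{ee'}/\rho^2$ counts the positions sent from the off-diagonal block $e$ to a different off-diagonal block $e'$. The counts have row and column sums at most $n^2$, and total at most $Rb_*$. So $\mathbf C$ has operator norm at most $\rho^2n^2\le\frac14$, and $\|\mathbf C\|^2\le\rho^4n^2Rb_*$.

The two mixed sums are linear in $\boldsymbol\xi$. In each of them, a coefficient is $\rho$ times a sum of at most $n^2$ entries of $\bar{\mathbf S}$ or $\bar{\mathbf S}'$. No entry is used twice, and the entries lie in at most $b_*$ columns. The combined coefficient vector therefore satisfies $\|\mathbf h\|^2\le4\rho^2n^2\kappa b_*$.

By (6), $2\|\mathbf C\|^2+\|\mathbf h\|^2\le\zeta b_*$. Lemma 3 gives the second bound. ∎

Split $L=L^{\rm lo}+L^{\rm hi}$ according to whether $a\le\eta R$ or $a>\eta R$.

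### B.3 Permutations that keep few rows in their group

We have $\mathbb E_{\mathbf Z}L_g=e^{\langle g\mathbf M,\mathbf M'\rangle}$. Lemma 4 and (6) give
$$\mathbb EL^{\rm lo}\le\mathbb E_g\exp(5\eta\ell b+2\kappa u+\zeta b_*).$$
For fixed $\pi$, the exponential equals $\prod_{j\le R}(1+\psi_j(\sigma(j)))$ with $\psi_j\ge0$. Separating the at most $2n^2$ indices in $N_j$ or in the group of $j$, we obtain
$$\sum_{j'}\psi_j(j')\le2n^2K^{5\eta}e^{2\kappa+1}+R(e^\zeta-1)\le K^{5\eta+\omega}.$$
A uniform $\sigma$ takes prescribed values at $s\le R$ points with probability at most $(2/K)^s$. Expanding the product gives
$$\mathbb EL^{\rm lo}\le\big(1+2K^{5\eta+\omega-1}\big)^R\le\exp\big(2K^{5\eta+2\omega-\varepsilon}\big)\le1+K^{-\varepsilon/2}.\tag{8}$$

### B.4 Permutations that keep many rows in their group

Fix a nonempty class $(A,B)$ with $a>\eta R$. Then $k<(2-\eta)R$.

**Probability of the class.** The probability that $\pi$ keeps every row of $A$ in its group is at most $(n!)^T(K-a)!/K!\le e^{-\Lambda/2}K^{R-a}$. Treating the columns in the same way gives
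$$\Pr(A,B)\le e^{-\Lambda}K^k.\tag{9}$$

**Conditioning on the kept entries.** Factor $L_g=L_g^{\rm in}L_g^{\rm out}$ entry by entry. Obtain $\tilde{\mathbf Z}$ from $\mathbf Z$ by multiplying each off-diagonal block by its sign. Then $\tilde{\mathbf Z}$ is standard Gaussian and independent of $(\boldsymbol\xi,y_0)$.

Let $\mathcal F$ be generated by $y_0$ and the entries of $\tilde{\mathbf Z}$ on $A\times B$. For each $g$ in the class, $L_g^{\rm in}$ is $\mathcal F$-measurable. Lemma 4 gives
$$\mathbb E[L_g^{\rm out}\mid\mathcal F]=\mathbb E_{\boldsymbol\xi}\,e^{\langle g\mathbf M,\mathbf M'\rangle_{\rm out}}\le K^{\omega k}e^{\zeta R}.\tag{10}$$

Let $V_{A,B}$ be the average of $L_g^{\rm in}$ over the class. The class is unchanged when the values of $\pi$ and $\sigma$ are permuted within groups. So $(\pi|_A,\sigma|_B)$ has the same law as for a uniform element of $\mathcal Y$. Consequently, $V_{A,B}$ is the likelihood ratio of the $\mathcal Y$-mixture on the entries $A\times B$, just as $V$ is on all entries.

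**Truncation.** Let $\Phi=\|\mathbf D\|_{\rm out}^2$. The ratio $V_{A,B}/V$ is a product of two independent factors. The factor from the diagonal blocks has mean $1$, because its denominator is their density with respect to the prior and its numerator has prior mean $1$. The logarithm of the other factor has law $\mathcal N(-\Phi/2,\Phi)$. With $\tau=\eta/8$, Jensen's inequality gives
$$\mathbb E(V_{A,B}/V)^\tau\le e^{-\tau(1-\tau)\Phi/2}.$$
Put $s_k=\omega k\ell+2RK^{-\omega}+10\ell$. By Markov's inequality,
$$\ln(V_{A,B}/V)\le-(1-\tau)\Phi/2+s_k/\tau\tag{11}$$
fails with probability at most $e^{-s_k}$. Since
$$\sum_{A,B}K^{-\omega k}\le(1+K^{-\omega})^{2R}\le e^{2RK^{-\omega}},\tag{12}$$
these failure probabilities sum to at most $K^{-10}$.

There are $R^2-ab\ge kR-k^2/4\ge kR(\frac12+\frac\eta4)$ active positions outside $A\times B$. At most $nk$ of them lie in diagonal blocks. By (6),
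$$(1-\tau)\frac\Phi2\ge(1-\tau)(2-\omega)\Big(\frac12+\frac\eta4-\frac1T\Big)k\ell\ge\Big(1+\frac\eta3\Big)k\ell.\tag{13}$$

Next, $\ln V$ is $\|\mathbf M\|$-Lipschitz in $\mathbf Z$. By (4) and (7), its mean is at most $\Lambda-\delta T+1$. Gaussian concentration shows that it exceeds its mean by $\delta T/4$ with probability at most $\exp(-\delta^2T/(192n\ell))\le K^{-10}$.

Combine this with (11) and (13), using $s_k/\tau=0.08\,\eta k\ell+o(T)$. We obtain an event $\mathcal E$ of probability at least $1-2K^{-10}$ on which every class with $a>\eta R$ satisfies
$$V_{A,B}\le e^{\Lambda-\delta T/2}K^{-(1+2\omega)k}.\tag{14}$$

**Summing over classes.** For each class, bound the indicator of $\mathcal E$ by that of (14), which is $\mathcal F$-measurable. Then (9), (10) and (12) give
$$\mathbb E[\mathbf 1_{\mathcal E}L^{\rm hi}]\le e^{-\delta T/2+\zeta R}\sum_{A,B}K^{-\omega k}\le e^{-\delta T/4}.\tag{15}$$

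### B.5 Completing the proof

On $\mathcal E$ use $\ln L\le L-1$. Elsewhere use $\ln L\le\frac12\|\mathbf X\|^2$, together with Cauchy–Schwarz and $\mathbb E\|\mathbf X\|^4=O(K^4)$. By (8) and (15),
$$\mathbb E_{\boldsymbol\xi}\mathrm{Reg}(\mathbf M)=\mathbb E\ln L\le K^{-\varepsilon/2}+e^{-\delta T/4}+2K^{-10}+O(K^{-3})\le2K^{-\varepsilon/2}.\qquad∎$$

## C Encoding learning with errors in a weight matrix

This appendix proves Proposition 4. For $\mathbf t\in\mathbb Z_Q^m$, let $|\mathbf t|_1$ be the sum of the distances of its entries from $0$ modulo $Q$. Each of the following statements holds with probability $1-o(1)$.

- For uniform $\mathbf A$, every $\mathbf s\ne\mathbf 0$ has $|\mathbf A\mathbf s|_1\ge mQ/8$. Indeed, Hoeffding's inequality bounds each failure probability by $e^{-\Omega(m)}$, and there are $e^{O(d\ln d)}$ vectors.
- For an LWE matrix, $\mathbf s_*=(-\mathbf s_0,1)$ has $|\mathbf A\mathbf s_*|_1=o(Q)$. Indeed, $\mathbf A\mathbf s_*=\mathbf e$ and $\mathbb E|\mathbf e|_1=O(Q/\sqrt d)$.

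### C.1 The matrix

Compute $\mathbf s\mapsto\mathbf A\mathbf s$ by a program of polynomial length. Its first $d+1$ variables are the inputs. Each later variable is defined once, either by $t_w=t_u+t_v$ with distinct earlier $u,v$, or by $t_w=t_u$. The outputs are $m$ distinct variables.

Define an integer matrix $\mathbf F$ as follows. For each variable $u$ it has a *hub* row $u$ and rows $(u,x)$ for $x\in\mathbb Z_Q$. Its columns have these nonzero entries.

| One column for each | Entries |
|---|---|
| pair of consecutive variables | $1$ at hub $u$, $2$ at hub $u+1$ |
| pair $(u,x)$ | $3$ at hub $u$, $4$ at $(u,x)$, $5$ at $(u,x+1)$ |
| instruction $t_w=t_u+t_v$ and $x,x'\in\mathbb Z_Q$ | $6$ at $(u,x)$, $7$ at $(v,x')$, $8$ at $(w,x+x')$ |
| instruction $t_w=t_u$ and $x\in\mathbb Z_Q$ | $6$ at $(u,x)$, $8$ at $(w,x)$ |
| output variable $u$ | $9$ at hub $u$ |

There are at least as many columns as rows. Add $n_0$ zero rows to make the matrix $n\times n$.

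Let $\mathbf F'$ have the entry $\beta=1/\lfloor\sqrt Q\rfloor$ in the column of each output $u$, at the rows $(u,x)$ with $0\le x<(Q-1)/2$. Its other entries are zero. Set
$$\mathbf S=\mu\mathbf F+\mathbf F',\qquad\mu=\lceil10\sqrt{\ln n}\rceil,\qquad\Omega=(n!)^2/n_0!,\qquad\theta=\ln\Omega-\tfrac14.$$
Since $1\le\beta^2Q\le4$, the squared column norms are $O(\ln n)$. Also $0\le\theta\le2n\ln n$, and $\theta$ can be computed to the precision needed in (4).

**Symmetries of $\mathbf F$.** Suppose that $g\mathbf F=\mathbf F$. The columns are distinct, so $\pi$ determines $\sigma$. The first type of column forces $\pi$ to fix every hub. The second forces it to rotate each set $\{u\}\times\mathbb Z_Q$ by some amount $t_u$. The third and fourth force these amounts to obey the program.

Conversely, every run of the program gives a symmetry. Up to permutations of the zero rows, the symmetries are therefore elements $g_{\mathbf s}$ indexed by $\mathbf s\in\mathbb Z_Q^{d+1}$. They rotate the arcs in $\mathbf F'$, so
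$$\|g_{\mathbf s}\mathbf F'-g_{\mathbf s'}\mathbf F'\|^2=2\beta^2|\mathbf A(\mathbf s-\mathbf s')|_1.\tag{16}$$

### C.2 Its invariance gap

Let $g$ range over the $\Omega$ pairs of permutations modulo those of the zero rows, and put $\boldsymbol\Delta_g=g\mathbf S-\mathbf S$. By the definition of the gap,
$$\mathrm{Gap}(\mathbf S)=\ln\Omega-\Psi,\qquad\Psi=\mathbb E\ln\sum_g\exp\big(\langle\boldsymbol\Delta_g,\mathbf Z\rangle-\tfrac12\|\boldsymbol\Delta_g\|^2\big).$$

**LWE matrices.** Keep only the identity and $g_{\mathbf s_*}$, which are distinct. Using $1+x\ge2\sqrt x$ and (16),
$$\Psi\ge\ln2-\tfrac14\|\boldsymbol\Delta_{g_{\mathbf s_*}}\|^2=\ln2-o(1)\ge\tfrac12.$$
Thus $\mathrm{Gap}(\mathbf S)\le\theta-\frac14$.

**Uniform matrices.** Using $\sum x_g\le(\sum\sqrt{x_g})^2$ and Jensen's inequality,
$$\Psi\le2\ln\sum_ge^{-\|\boldsymbol\Delta_g\|^2/8}.$$
If $g\mathbf F$ and $\mathbf F$ differ in $j$ entries, then
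$$\|\boldsymbol\Delta_g\|^2\ge j\mu^2/4+\|g\mathbf F'-\mathbf F'\|^2,$$
because $(\mu-\beta)^2\ge\mu^2/4+\beta^2$.

Group the terms by the value of $g\mathbf F$. Each value is shared by $Q^{d+1}$ terms. By (16), their matrices $g\mathbf F'$ are pairwise at squared distance at least $m/4$. All but at most one of them are therefore at squared distance at least $m/16$ from $\mathbf F'$. Summing over all matrices with entries in $\{0,\dots,9\}$ gives
$$\sum_ge^{-\|\boldsymbol\Delta_g\|^2/8}\le\big(1+Q^{d+1}e^{-m/128}\big)\big(1+9e^{-\mu^2/32}\big)^{n^2}=1+o(1).$$
Thus $\Psi=o(1)$, and $\mathrm{Gap}(\mathbf S)\ge\theta+\frac18$. ∎
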